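# Learning a Tree-Structured Bias from Statistics of Independent Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A tree-structured bias tells a learner how $n$ features are grouped into unobserved Boolean concepts, but not which function each node computes. We determine, target by target, how much can be learned with such a bias from statistical queries, when the features are independent and the branching is bounded. A target and a budget $\lambda$ define a set of *reachable* features, which leave a variance $R_\lambda$ unexplained. One algorithm, running in time polynomial in $n$, $\lambda$ and $1/\epsilon$, finds a rule that obeys the bias and has error at most $2R_\lambda+\epsilon$. The node functions are arbitrary. Conversely, when each feature is hidden among polynomially many irrelevant ones, $q$ queries of tolerance $\tau$ cannot guarantee error below $R_\lambda-\tau$ unless $(q+1)/\tau^2>\lambda/8$. We deduce a necessary and sufficient condition for a finite set of node functions, closed under negation and restriction, to be efficiently learnable in this model.

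## 1 Learning without Experiments

Suppose an agent knows that the state of the fuel system and the state of the ignition determine whether an engine starts. It also knows which simpler conditions determine each of these, and so on down to things it can see. Russell (1988) called such knowledge a *tree-structured bias*, and showed that a linear number of examples then suffices for learning. He asked for an efficient algorithm. He singled out monotone node functions as the easier case, and the unobserved internal nodes as the obstacle.

If the agent can construct instances and test them, the problem is solved (Tadepalli, 1993; Tadepalli & Russell, 1998). If it can only watch, and the instances come from an arbitrary distribution, the problem is as hard as breaking standard cryptosystems (Pitt & Warmuth, 1990; Kearns & Valiant, 1994). Those hard distributions use features that are copies of one another. For independent features, formulas built from AND, OR and NOT can be learned (Schapire, 1994), whereas parities defeat any learner that relies on estimating averages (Kearns, 1998).

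This paper locates the boundary for such learners, given the tree and independent features. Statistics reveal some features at once. What is learned about those can be used to reveal others, either singly or, at greater cost, in groups. We show that this process can be carried out efficiently for arbitrary node functions (Theorem 1). In the presence of irrelevant features it is optimal for every target, up to a factor of two in the error and a polynomial in the resources (Theorem 2). We then characterize the sets of node functions for which it always succeeds in polynomial time (Theorem 3).

### 1.1 Basic Definitions

- The *bias* is a rooted tree, known to the learner. Its $n\ge2$ leaves are distinct Boolean features $x_1,\dots,x_n$. Each internal node has between 2 and $k$ children, where $k$ is a constant.
- A *rule* assigns to each internal node $v$ a Boolean function $g_v$ of its children, called its *gate*. A gate may ignore arguments. The function of the features computed at $v$ is $f_v$, and the function at the root is the target $f$. Truth values are 0 and 1.
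- The features are independent, with arbitrary means in $[0,1]$. For each node, $p_v=E f_v$ and $\sigma_v^2=p_v(1-p_v)$. The *error* of a hypothesis $h$ is $\Pr[h\ne f]$.
- A Boolean function is identified with its multilinear polynomial, and $\partial_J$ is the derivative in all the variables of $J$. For nonempty $J$ we have $|\partial_Jg|\le2^{|J|-1}$ on the unit cube. The expression $\partial_Jg_v$ is evaluated at the children's values, and $\partial_Jg_v(p)$ at their means.
- A *statistical query* is a function $\phi(x,y)$ with values in $[-1,1]$. It is answered by any number within a *tolerance* $\tau$ of $E\,\phi(x,f(x))$.

Statistical queries can be answered from polynomially many random examples, even if each label is flipped independently with a fixed probability below $1/2$ (Kearns, 1998).

The terms of the expansion
$$f(x)=\sum_W\partial_Wf(p)\prod_{i\in W}(x_i-p_i)$$
are orthogonal. The term for a set $W$ of features has mean square $w(W)=(\partial_Wf(p))^2\prod_{i\in W}\sigma_i^2$.

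**Definition 1 (Residual and gain):** For disjoint sets of features $S$ and $U\neq\emptyset$,
$$R(S)=E\,\mathrm{Var}(f\mid x_S)=\sum_{W\not\subseteq S}w(W),\qquad G(U\mid S)=\sum_{W:\;W\setminus S=U}w(W).$$

For a single feature, the gain is the additional variance that it explains. For a group, it is the additional variance that needs every member of the group.

**Definition 2 (Reachable features):** Fix an integer $\lambda\ge1$. Start with $S=\emptyset$, and keep adding to $S$ any set $U$ with
$$G(U\mid S)\ge n^{|U|}/\lambda .$$
The final set is $S_\lambda$, and $R_\lambda=R(S_\lambda)$.

The order of the additions is immaterial, because Definition 1 gives
$$G(U\setminus S\mid S)\ge G(U\mid S')\qquad\text{whenever }S'\subseteq S\text{ and }U\not\subseteq S.\tag{1}$$

As an example, take three uniformly distributed features. The *multiplexer*, "if $x$ then $y$ else $z$", has weight $1/16$ on each of $\{y\}$, $\{z\}$, $\{x,y\}$ and $\{x,z\}$. The selector $x$ is uncorrelated with the target, but it has positive gain once $y$ has been reached. The *not-all-equal* function has its whole variance on pairs, so the first step must add two features together.

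### 1.2 Basic Theorems

We need two identities.

**Lemma 1:** Let $(y_j,z_j)$ be independent pairs of bounded random variables with $Ey_j=Ez_j=p_j$, and let $e$ be multilinear. Then
$$E[e(y)e(z)]=\sum_K(\partial_Ke(p))^2\prod_{j\in K}\mathrm{Cov}(y_j,z_j).$$

**Proof:** Expand both factors about $p$. A product of terms indexed by different sets has mean zero. □

For a given $S$, put $V_v=\mathrm{Var}\,E[f_v\mid x_S]$ and $R_v=\sigma_v^2-V_v$. For a set $J$ of children of $v$, put $b_v(J)=E\big[(E[\partial_Jg_v\mid x_S])^2\big]$. Lemma 1 with $y_j=z_j=E[f_j\mid x_S]$ gives
$$b_v(J)=\sum_{K\cap J=\emptyset}(\partial_{J\cup K}g_v(p))^2\prod_{j\in K}V_j.\tag{2}$$
Note that $b_v(\emptyset)=p_v^2+V_v$.

Given a nonempty set $U$ of features, let $T_U$ be the set of internal nodes above some member of $U$. For $v\in T_U$, let $J_v$ be the set of children whose subtrees meet $U$.

**Lemma 2:** For each $v\in T_U$, let $\chi_v$ depend only on the features in the subtrees of the children of $v$ outside $J_v$. Put
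$$\Phi=\prod_{i\in U}(x_i-p_i)\prod_{v\in T_U}\chi_v.\tag{3}$$
Then, for $S$ disjoint from $U$,
$$E[f\Phi]=\prod_{i\in U}\sigma_i^2\prod_{v\in T_U}E[\chi_v\,\partial_{J_v}g_v],\qquad G(U\mid S)=\prod_{i\in U}\sigma_i^2\prod_{v\in T_U}b_v(J_v).$$

**Proof:** Gates are multilinear and siblings use disjoint features. Induction on the tree therefore gives $\partial_Uf=\prod_{v\in T_U}\partial_{J_v}g_v$. These factors depend on disjoint sets of features, none in $U$.

Averaging $f\prod_{i\in U}(x_i-p_i)$ over $x_U$ gives $\partial_Uf\prod_{i\in U}\sigma_i^2$, which proves the first formula. The second follows from
$$G(U\mid S)=E\big[(E[\partial_Uf\mid x_S])^2\big]\prod_{i\in U}\sigma_i^2 .\qquad\square$$

## 2 Learning from the Reachable Features

Definition 2 does not by itself give an algorithm. Since $S$ may contain nearly all the features, we cannot enumerate their values, and a large gain may be spread over exponentially many small weights. The bias removes this difficulty.

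**Theorem 1:** Fix $k$. There is an algorithm that, given the tree, $\lambda$ and $\epsilon$, outputs a rule obeying the bias with error at most $2R_\lambda+\epsilon$. This holds for every target obeying the bias and every product distribution. The algorithm uses only statistical queries. Its running time and inverse tolerance are polynomial in $n$, $\lambda$ and $1/\epsilon$.

Assume that $1/\epsilon$ is an integer, and set
$$\ell=\lfloor\log_n\lambda\rfloor,\qquad \kappa=\frac{1}{4\lambda^{4k+1}},\qquad \eta=\frac{\epsilon\kappa}{50\,n^2\lambda^{2k}},\qquad \tau=\kappa\eta .$$
Every step in Definition 2 has $|U|\le\ell$ and gain at least $2/\lambda$. Until the last paragraph of the proof we assume that the means of the features are known.

The algorithm keeps a set $S$ of *found* features, initially empty. A node is *active* if its subtree contains a found feature. Each round builds approximations to the active nodes and uses them to find more features. The quantities $V_v$, $R_v$ and $b_v$ refer to $S$ at the start of the round.

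### 2.1 Measuring an unobserved node

Each found feature $i$ comes with a *witness*. This is a function $\Phi$ of the form (3), with $U=\{i\}$ and all $|\chi_v|\le1$, such that $|E[f\Phi]|\ge\kappa$.

By Lemma 2, $E[f\Phi]$ is a product of numbers in $[-1,1]$. Every subproduct therefore has absolute value at least $\kappa$. This permits two kinds of measurement.

- **Covariance with a node.** Let $v$ be active, and take a witness for a feature in its subtree. Let $\psi$ be the product of the factors $\chi_u$ for the proper ancestors $u$ of $v$. The target is affine in $f_v$, with slope $\prod_u\partial_{J_u}g_u$. Hence, for any function $h$ of the features in the subtree,
$$E[f\psi\,(h-Eh)]=c\,\mathrm{Cov}(f_v,h),\qquad|c|\ge\kappa,$$
where $c$ does not depend on $h$.
- **Correlation with a derivative.** Let $j$ be an active child of $v$, and take a witness for a feature in the subtree of $j$. Replace its factor $\chi_v$ by another function $\chi$ of the features under the siblings of $j$. The correlation with $f$ becomes $c'E[\chi\,\partial_jg_v]$, where $|c'|\ge\kappa$ and $c'$ does not depend on $\chi$.

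In each case a query measures the desired quantity to within $\eta$, on a fixed scale of unknown size and sign. Earlier approximations affect only this scale. Thus errors do not accumulate from one round to the next.

### 2.2 Approximating the nodes

A *sketch* at $v$ is a rule for the subtree of $v$ in which some subtrees are replaced by independent biased coins. In queries we use its average $\bar h$ over the coins. Both $\bar h$ and $Eh$ are computed by evaluating the gates as multilinear polynomials.

We build a list of sketches for each node, from the bottom up.

- An inactive node gets the coins with means $0,\eta,2\eta,\dots,1$.
- A found feature gets the feature itself.
- At an active internal node, apply every gate to every choice of sketches from the children's lists. Group the results by mean, in intervals of length $\eta$. Measure their covariances with the node, and keep from each group the sketches with the largest and smallest measurements.

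Each list has $O(1/\eta)$ members, so this takes polynomial time.

A sketch need not recover the true gates. The following weaker property is enough.

**Definition 3 (Faithful):** Let $h$ be a bit that depends on the features in the subtree of $v$ and on private randomness. It is *faithful* at $v$ if $Eh=p_v$ and $\mathrm{Cov}(f_v,h)\ge V_v$.

If $h^*=(h_j^*)$ consists of faithful bits for the children of $v$, then Lemma 1 and (2) give
$$E[\partial_Jg_v\cdot(\partial_Jg_v)(h^*)]\ge b_v(J)\qquad\text{for every }J.\tag{4}$$
The reason is that every coefficient in Lemma 1 is a square, so larger covariances can only help. The case $J=\emptyset$ shows that $g_v(h^*)$ is faithful at $v$.

**Lemma 3:** If the subtree of $v$ has $N_v$ nodes, its list contains a sketch that can be coupled with a faithful bit so that the two differ with probability at most $5\eta N_v$.

**Proof:** For any bit $h$,
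$$\Pr[h\ne f_v]=p_v+(1-2p_v)Eh-2\,\mathrm{Cov}(f_v,h).\tag{5}$$
So $h$ is faithful exactly when $Eh=p_v$ and $\Pr[h\ne f_v]\le2R_v$. We claim that its distance from the nearest faithful bit is
$$d(h)=\max\{\,|Eh-p_v|,\ \Pr[h\ne f_v]-2R_v\,\}.$$
The distance is clearly at least this. For the converse, let $\alpha=\Pr[h=1,f_v=0]$ and $\beta=\Pr[h=0,f_v=1]$. Correct a random portion of each kind of mistake, so that both probabilities become $\min(\alpha,\beta,R_v)$. The result is faithful, and the probability of a change is $\alpha+\beta-2\min(\alpha,\beta,R_v)=d(h)$.

We now use induction. A found feature is faithful. At an inactive node $V_v=0$, so a coin of mean $p_v$ is faithful, and the list has a coin within $\eta$ of it.

At an active internal node, apply the true gate to the best sketches $h_j$ of the children. By (4), this candidate $h$ has $d(h)\le\sum_jd(h_j)$. One of the two sketches kept from its group has mean within $\eta$ of $Eh$ and covariance at least $\mathrm{Cov}(f_v,h)-2\eta$. By (5), its distance is at most $d(h)+5\eta$. □

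The tree has fewer than $2n$ nodes, so these distances sum to at most $10n\eta$ over any set of siblings.

From the lists we select two functions for each active node $j$ with parent $v$. Both take values in $[-1,1]$.

First, among the sketches $h$ in the list of $j$, take one whose measured covariance has the largest absolute value, and put $t_j=\bar h-Eh$. Lemma 3 gives
$$|\mathrm{Cov}(f_j,t_j)|\ge V_j-10n\eta-2\eta\ge V_j-22n\eta.\tag{6}$$

Second, consider all functions $(\partial_jg)(\bar h)$, where $g$ is any gate and $h$ is a choice of sketches from the lists of the siblings of $j$. Let $\xi_j$ be one whose measured correlation with $\partial_jg_v$ has the largest absolute value. By (4) and Lemma 3, the true gate with the best sketches has correlation at least $b_v(\{j\})-20n\eta$. Hence
$$|E[\xi_j\,\partial_jg_v]|\ge b_v(\{j\})-22n\eta.\tag{7}$$

### 2.3 Finding more features

For each nonempty set $U$ of at most $\ell$ features outside $S$, we form tests $\Phi$ as in (3). The factor at $v\in T_U$ is chosen as follows.

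- If $J_v=\{j\}$ and $j$ is active, then $\chi_v=\xi_j$.
- If $J_v=\{j\}$ and $v$ is inactive, then $\chi_v=1$.
- Otherwise $v$ is *special*. We try $\chi_v=\prod_{j\in K}t_j$ for every set $K$ of active children outside $J_v$.

A special node is either a branching point of the paths to $U$, or a point where one of those paths enters an inactive subtree. There are at most $2\ell$ of them. Since $2^\ell\le n^\ell\le\lambda$, there are at most $2\lambda$ sets $U$, each with at most $\lambda^{2k}$ tests.

A test *passes* if the answer for $E[f\Phi]$ has absolute value at least $2\kappa$. We then add $U$ to $S$ and begin a new round. If no test passes, the rounds end.

A passing test is a witness for every $i\in U$. Its true correlation is at least $\kappa$ in absolute value. Each factor other than $x_i-p_i$ depends only on features under the siblings of one node on the path to $i$, so the factors can be regrouped into the required form.

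**Lemma 4:** If $|U|\le\ell$ and $G(U\mid S)\ge1/\lambda$, then some test for $U$ passes.

**Proof:** The sum (2) has at most $2^k$ terms, and each derivative is at most $2^k$ in absolute value. Also $V_j=0$ for inactive $j$. At each special node we can therefore choose a set $K$ of active children with
$$|\partial_{J_v\cup K}g_v(p)|\prod_{j\in K}V_j\ge4^{-k}b_v(J_v).$$
Since each $t_j$ has mean zero, the corresponding factor in Lemma 2 is
$$E[\chi_v\,\partial_{J_v}g_v]=\partial_{J_v\cup K}g_v(p)\prod_{j\in K}\mathrm{Cov}(f_j,t_j).$$
At an inactive node with $J_v=\{j\}$, the factor has absolute value $|\partial_jg_v(p)|\ge(\partial_jg_v(p))^2=b_v(\{j\})$.

Thus $|E[f\Phi]|=A\prod_jy_j$, where the $y_j\in[0,1]$ are at most $2n$ left-hand sides of (6) or (7), and $0\le A\le2^{2k\ell}\le\lambda^{2k}$. Let $y_j^*\in[0,1]$ be the corresponding value $V_j$ or $b_v(\{j\})$. The choices above and Lemma 2 give
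$$A\prod_jy_j^*\ge4^{-2k\ell}\,G(U\mid S)\ge\lambda^{-4k-1}=4\kappa.$$
By (6) and (7), $\prod y_j\ge\prod y_j^*-44n^2\eta$. So $|E[f\Phi]|\ge4\kappa-44n^2\lambda^{2k}\eta\ge3\kappa$, and the test passes. □

**Proof of Theorem 1:** There are at most $n+1$ rounds, each taking polynomial time. At the end $S\supseteq S_\lambda$. Otherwise, take the first step $U$ in Definition 2 that is not contained in $S$. By (1) and Lemma 4, a test for $U\setminus S$ would have passed.

By Lemma 3, the list at the root now has a sketch with error at most $2R_\lambda+10n\eta$. Choose the sketch with the least measured error. Replace its coins by constants one at a time, each time keeping the constant with the smaller measured error. Each of these choices costs at most $2\tau$. Absorbing the constants into the gates gives a rule with error at most $2R_\lambda+14n\eta$.

Finally, suppose the means are unknown. Estimate each to within $\tau/(4n)$, and run the algorithm for the estimated product distribution. This is within $\tau/4$ of the true one in total variation, so queries of tolerance $\tau/2$ supply valid answers. A gain $G(U\mid S')$ is an alternating sum of $2^{|U|}\le\lambda$ quantities of the form $E[(E[f\mid x_Z])^2]$. Each is the probability of an event concerning two independent instances, and so changes by at most $\tau/2$. Every step that defines $S_\lambda$ therefore still has gain at least $1/\lambda$, which is all that Lemma 4 needs. The residual changes by at most $\tau/4$, as does the error of any rule. The final error is at most $2R_\lambda+15n\eta\le2R_\lambda+\epsilon$. □

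## 3 The Unreachable Features

A single known target cannot be hard to learn, so a lower bound must leave something unknown. We leave unknown only which of several candidates is the relevant feature at each leaf.

**Definition 4 (Decoy problem):** Replace each leaf $i$ by a binary tree on $m$ independent features $x_{i,1},\dots,x_{i,m}$, each of mean $p_i$. The *$m$-decoy problem* for $f$ has the targets
$$f_\pi(x)=f(x_{1,\pi_1},\dots,x_{n,\pi_n}),\qquad\pi\in\{1,\dots,m\}^n.$$

Every $f_\pi$ obeys the enlarged bias. The learner may know $f$ and the distribution, use unlimited time, and output any hypothesis.

The next lemma uses the standard correlation argument for statistical queries (Blum et al., 1994; Feldman et al., 2017). Put
$$D_m(S)=\sum_{U\ne\emptyset}G(U\mid S)\,m^{-|U|}.$$

**Lemma 5:** Let $S$ be any set of features, and let a learner for the $m$-decoy problem make $q$ queries of tolerance $\tau$. For some $\pi$ and some valid way of answering, its error is at least $R(S)-\tau$ with probability at least $1-4(q+1)D_m(S)/\tau^2$.

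**Proof:** Fix $\pi_i=1$ for $i\in S$, and choose the other entries uniformly. Let $F$ be $E[f\mid x_S]$ evaluated on the features $x_{i,1}$, and let $r_\pi=f_\pi-F$. By orthogonality,
$$E[r_\pi r_{\pi'}]=\sum_{W\not\subseteq S}w(W)\,\mathbf 1[\pi\text{ and }\pi'\text{ agree on }W\setminus S].$$
This Gram matrix is nonnegative, and each row has average $D_m(S)$. Its norm is therefore at most $D_m(S)$ times the number of rows. Hence, for any function $u$, the average over $\pi$ of $(E[u\,r_\pi])^2$ is at most $D_m(S)\,E[u^2]$.

Write a query as $\phi(x,0)+y\,u(x)$, where $|u|\le2$. Its *reference answer* is $E[\phi(x,0)+Fu]$, which does not depend on $\pi$. The exact answer differs from it by $E[u\,r_\pi]$. By Markov's inequality, the reference answer is invalid for at most a fraction $4D_m(S)/\tau^2$ of the choices of $\pi$.

Fix the learner's random choices and run it on the reference answers. Treat the error of its output as one more query. Except with probability $4(q+1)D_m(S)/\tau^2$ over $\pi$, all these answers are valid. The reference answer for the error is at least
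$$E\min(F,1-F)\ge E[F(1-F)]=R(S).$$
Now let the oracle give the reference answer whenever it is valid, and the exact answer otherwise. Averaging over the learner's choices yields the required $\pi$. □

**Theorem 2:** Take any rule $f$, any product distribution and any $\lambda$, and let $m=2n^2$. Suppose a learner for the $m$-decoy problem makes $q$ statistical queries of tolerance $\tau$, where $(q+1)/\tau^2\le\lambda/8$. Then, for some target and some valid answers, its error is at least $R_\lambda-\tau$ with probability at least $1/2$.

**Proof:** No set can be added to $S_\lambda$, so $G(U\mid S_\lambda)<n^{|U|}/\lambda$ for every $U$. There are at most $n^j$ sets of size $j$. Therefore
$$D_m(S_\lambda)\le\frac1\lambda\sum_{j\ge1}(n^2/m)^j=\frac1\lambda,$$
and Lemma 5 applies. □

**Corollary:** On the same decoy problem, the algorithm of Theorem 1 with budget $\lambda^4$ achieves error $2R_\lambda+\epsilon$, without being told $f$.

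**Proof:** The enlarged tree has $N=2n^3\le n^4$ leaves, and $f_\pi$ has the same weights as $f$. Each step that defines $S_\lambda$ has gain at least $n^{|U|}/\lambda$. This number is at most 1, so it is at least $(n^{|U|}/\lambda)^4\ge N^{|U|}/\lambda^4$. □

Thus a statistical learner designed for one particular rule, with unlimited computation, has at most a polynomial advantage over the general algorithm on that rule's decoy problem, apart from the factor of two in the error.

## 4 Restricting the Node Functions

We now return to the distinction between monotone and general gates.

A *basis* $B$ is a finite set of gates closed under fixing arguments, permuting or negating arguments, and negating the value. In a *$B$-rule*, each node applies a member of $B$ to some of its children and ignores the others. We take $k$ at least as large as every arity in $B$. To *learn* $B$-rules is to achieve error $\epsilon$ with probability at least $2/3$, for every tree and every $B$-rule on it.

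**Theorem 3:** For any basis $B$, the following are equivalent.

(a) Under the uniform distribution, $B$-rules can be learned from $\mathrm{poly}(n/\epsilon)$ statistical queries of tolerance $1/\mathrm{poly}(n/\epsilon)$, with unlimited computation.

(b) There is an integer $C\ge1$ such that every $B$-rule, under every product distribution, satisfies
$$\max_i|\mathrm{Cov}(f,x_i)|\ge(\mathrm{Var}(f)/n)^C.$$

(c) Under every product distribution, $B$-rules can be learned from statistical queries with time and inverse tolerance $\mathrm{poly}(n/\epsilon)$, by a hypothesis that obeys the bias.

**Proof:** Clearly (c) implies (a).

*(b) implies (c).* Suppose $R(S)\ge\epsilon$. Conditioning on $x_S$ gives another product distribution. By (b) and Jensen's inequality, some $i\notin S$ has $E|\mathrm{Cov}(f,x_i\mid x_S)|\ge(\epsilon/n)^C/n$. This covariance equals $\sigma_i^2E[\partial_if\mid x_S]$, so
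$$G(\{i\}\mid S)\ge E[\mathrm{Cov}(f,x_i\mid x_S)^2]\ge(\epsilon/n)^{2C}/n^2.$$
Hence $R_\lambda<\epsilon$ for $\lambda=\lceil n^3(n/\epsilon)^{2C}\rceil$, and Theorem 1 gives error at most $3\epsilon$.

*(a) implies (b).* Suppose (b) fails. If every gate is affine modulo 2, then $B$ contains exclusive-or, since otherwise all rules would be constants or literals. The parity of $n$ uniform features has $D_2(\emptyset)=2^{-n}/4$ and $R(\emptyset)=1/4$, so Lemma 5 contradicts (a).

Otherwise $B$ contains AND and OR. To see this, write a non-affine gate as a polynomial modulo 2, and take a shortest monomial of degree at least two. Set the variables outside it to 0, and all but two of those inside it to 1. What remains is AND, up to negations.

Fix integers $d\ge1$ and $C\ge3$, to be chosen below. There are a $B$-rule $g$ on $n_0$ features and a product distribution $\mu$ such that, writing $\sigma^2=\mathrm{Var}_\mu(g)>0$ and $s=n_0/\sigma^2\ge8$, every feature has covariance less than $s^{-C}$ with $g$ in absolute value. We compose $g$ with itself, adjusting the means between the levels.

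Let $e$ be a rule on uniform features with variance at least $1/s$. After a negation, its mean $r$ lies in $[1/s,1/2]$. For a rule $h$ of mean $y$ and an independent copy of $e$, the rules $e\vee h$ and $\neg e\wedge h$ have means $r+(1-r)y$ and $(1-r)y$. These two maps contract by $1-r$, and their images cover $[0,1]$. Starting from $e$ and applying $L=\lceil s\ln(n_0s^C)\rceil$ of them, we can therefore approach any desired mean to within $s^{-C}/n_0$.

Feed such a rule into each input of $g$, so as to match $\mu$, and call the result $e'$. It uses $n_0(L+1)\le Cs^3$ copies of $e$. The inputs of $g$ are now within $s^{-C}$ of $\mu$ in total variation. Hence $\mathrm{Var}(e')\ge\sigma^2/2\ge1/s$, and each input has covariance at most $4s^{-C}$ with $g$ in absolute value. The weight of a single input is at most its absolute covariance. So single inputs carry at most a fraction
$$8n_0s^{-C}/\sigma^2\le s^{2-C}=:\theta$$
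of the variance of $g$. Starting from one feature $e_0$, define $e_{t+1}=e_t'$. The rule $e_d$ has at most $M=\lceil(Cs^3)^d\rceil$ features. Put $m=2M$.

Call a rule *$\rho$-quiet* if its $D_m(\emptyset)$ is at most $\rho$ times its variance. By Lemma 1, $D_m(\emptyset)$ is the covariance between its values on $x$ and $x'$, where each $x'_i$ is copied from $x_i$ with probability $1/m$ and redrawn otherwise. By Lemma 1 again, a function of $\rho$-quiet rules on disjoint features has
$$D_m(\emptyset)\le\sum_{K\ne\emptyset}w(K)\rho^{|K|},$$
where $w$ denotes the weights of the outer function.

It follows that adjusting the means preserves quietness. Also, if $e$ is $\rho$-quiet then $e'$ is $\min(\rho,\theta\rho+\rho^2)$-quiet. A single feature is $(1/m)$-quiet, so by induction $e_t$ is $\max\big(\theta,\tfrac12(2/m)^{2^t}\big)$-quiet. For $e_d$ we obtain
$$D_m(\emptyset)\le\max(s^{2-C},M^{-2^d}),\qquad R(\emptyset)\ge1/s.$$

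The decoy problem for $e_d$ consists of $B$-rules on at most $2M^2$ uniform features. Run the learner of (a) on it with $\epsilon=1/(2s)\ge1/M$, reducing its tolerance below $\epsilon$ if necessary. Then $8(q+1)/\tau^2\le M^a$, where $a$ depends only on the learner.

Choose $d$ with $2^d\ge a$. Then choose $C$ so large that $s^{C-2}\ge(2Cs^3)^{da}$ for all $s\ge8$. Now $D_m(\emptyset)\le M^{-a}$. By Lemma 5, the error is at least $1/s-\tau>\epsilon$ with probability at least $1/2$, a contradiction. □

So for a whole basis there is no middle ground. Either adding one feature at a time always succeeds with a polynomial budget, or no statistical learner is efficient.

For common gates the condition can be made explicit. A gate is *unate* if it is increasing or decreasing in each argument. The not-all-equal gate on two arguments is exclusive-or.

**Corollary:** Suppose each gate of $B$ is unate, or is symmetric up to negations, or has at most three arguments. Then (a)–(c) hold if and only if $B$ contains no not-all-equal gate on two or more arguments.

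**Proof:** Under the uniform distribution a not-all-equal gate is uncorrelated with each argument, so it violates (b). Suppose $B$ contains none.

If a symmetric gate is not unate, its values on some run of consecutive input weights are $c,\bar c,\dots,\bar c,c$. Fixing arguments then produces not-all-equal or its negation. So the symmetric gates of $B$ are unate.

Now take a gate of at most three arguments that is not unate in $x$. It equals $x$ under one setting of the other arguments and $\neg x$ under another. These settings cannot be adjacent, as that would give exclusive-or. After negations they are $00$ and $11$. For the same reason the gate is constant under $01$ and under $10$. Equal constants give not-all-equal, and different constants give the multiplexer, both up to negations.

Every gate $g(u)$ of $B$ is therefore unate or a multiplexer. In both cases, under any product distribution,
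$$\mathrm{Var}(g)\le\sum_j|\mathrm{Cov}(g,u_j)|.\tag{8}$$
For a unate gate, the expansion in Section 1.1 gives $\mathrm{Var}(g)\le\sum_j\sigma_j^2E[(\partial_jg)^2]$, and $E[(\partial_jg)^2]=|E\,\partial_jg|$. For a multiplexer whose arguments have means $a,b,c$, the variance is
$$a(1-a)(b-c)^2+ab(1-b)+(1-a)c(1-c),$$
and the three covariances are $a(1-a)(b-c)$, $ab(1-b)$ and $(1-a)c(1-c)$.

If feature $i$ lies in the subtree of child $j$ of $v$, then $\mathrm{Cov}(f_v,x_i)=\partial_jg_v(p)\,\mathrm{Cov}(f_j,x_i)$. By induction and (8),
$$\sum_i|\mathrm{Cov}(f_v,x_i)|\ge\sum_j|\partial_jg_v(p)|\,\sigma_j^2\ge\sigma_v^2.$$
This is (b) with $C=1$. □

For example, put a multiplexer at every node of a complete ternary tree of depth $d$, with uniform features. A feature is correlated with the target only if its path avoids every selector input. There are $2^d$ such features among the $3^d$, and together they explain only a fraction $2^{-d}$ of the variance. Nevertheless the rule is learned in polynomial time.

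## 5 Discussion

Definition 2 is a quantitative form of the staircase property of Abbe et al. (2021) and the leap complexity of Abbe, Boix-Adserà and Misiakiewicz (2023). Joshi, Misiakiewicz and Srebro (2024) gave matching query bounds in terms of such leaps. The idea of reaching features in stages belongs to those papers. Their results concern targets with a bounded number of relevant features or polynomially many Fourier coefficients. Theorem 1 allows all $n$ features to matter, with exponentially many coefficients and a tree of any depth.

Among results on trees, Goldman, Kearns and Schapire (1993) and Schapire (1994) treat particular gates, and do not need to be given the tree. Malach and Shalev-Shwartz (2019) assume that the relevant nodes are correlated with the label, which fails in the multiplexer example. Ren et al. (2026) learn a class of tree-structured polynomials with linearly many terms. The adjustment of means in Theorem 3 is a familiar construction for stochastic switching circuits (Wilhelm & Bruck, 2008).

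It is essential to Theorem 1 that the intermediate concepts are Boolean. Take uniform features, and let $t(x)$ be an iterated majority of three. Let the target be $t(x)$ when $y=0$, and $z\oplus\bigoplus_{i\in A}x_i$ when $y=1$, for an unknown set $A$. Nodes with four values can compute this on a fixed tree. Each $x_i$ has inverse-polynomial gain at the start, after which $z$ and $y$ have constant gain. So $R_\lambda=0$ for a polynomial $\lambda$. Yet learning the target means learning an unknown parity, which needs exponentially many statistical queries or exponentially small tolerance (Kearns, 1998).

Our lower bounds concern statistical queries only. They do not cover methods such as Gaussian elimination, which learns parities from noiseless examples. We have not shown that condition (b) is decidable for an arbitrary basis. It also remains to be seen whether Theorem 1 holds when the tree is not given, or when a feature may appear at several leaves.
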